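# A Short Regret Analysis for Network Revenue Management with Demand Learning and Fair Resource-Consumption Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who prices products under inventory constraints may have to learn demand while keeping the consumption of its resources balanced. Chen, Lyu, Wang and Zhou (2024) designed a primal-dual Upper-Confidence-Bound (UCB) policy for this problem and proved a regret bound of $\widetilde{\mathcal O}(N^{5/2}\sqrt T)$ for $N$ products and $T$ periods. We give a short, self-contained proof of their theorem, for the same policy and under the same assumptions. The proof follows one vector, the cumulative gap between consumption and the policy's consumption targets. The norm of this gap bounds both the loss from imbalance and the loss from early depletion, and the dual update yields a matching gain that cancels them. No conjugate functions, supergradients or benchmark dual variables are needed. The resulting bound has explicit constants, has one term fewer than the original, and also holds with high probability.

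## 1. Introduction

In price-based network revenue management (NRM), a retailer prices several products that draw on shared, finite inventories (Gallego and van Ryzin 1997). Applications often depart from the classical model in two ways. Demand has to be estimated from sales. The retailer may also care about how consumption is spread over the resources, for instance when they come from different suppliers.

Chen et al. (2024) treat both issues. They add a concave function of average resource consumption to the revenue, and they combine optimistic pricing with an exponentiated-gradient update of the shadow prices. Their main theorem bounds the regret of this policy. The purpose of this paper is to prove that theorem more simply (see Theorem 1).

### 1.1. Main technical challenges

Apart from estimation error, the analysis has to deal with three difficulties.

1. The policy evaluates the regularizer at a consumption target in each period, whereas the objective evaluates it once, at the average consumption.
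2. Sales end at a random time, when a resource is depleted.
3. The shadow prices respond to estimated consumption, whereas the inventories respond to realized consumption.

The original proof resolves these in five steps. It replaces realized consumption by expected consumption and bounds the benchmark by a dual function. It then uses Fenchel biconjugation to construct a benchmark dual variable, and bounds the norm of that variable. Finally, it applies a mirror descent guarantee to a shifted benchmark, and chooses the shift according to which resource, if any, is depleted.

### 1.2. Our contributions

Our analysis rests on three observations.

First, the first two difficulties are measured by the same number. Let $X$ be the total consumption, $S$ the sum of the targets, and $C$ the radius of the policy's dual space. Imbalance and depletion together cost at most $C\|X-S\|_\infty$, plus a term independent of $T$ (Lemma 4).

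Second, the policy recovers this cost. The potential function of its dual update yields a gain of $C\|Z\|_\infty$, where $Z$ is the policy's estimate of $X-S$ (Lemma 3). Adding the two inequalities leaves only the error in this estimate.

Third, that error needs no further concentration inequality. The demand regression has an intercept, so its confidence ellipsoid already bounds the cumulative noise (Lemma 1). The rest of the proof is deterministic.

| Task | Chen et al. (2024) | This paper |
|---|---|---|
| Comparison with the fluid optimum | Dual function and weak duality | Direct substitution in the primal update |
| Regularizer | Biconjugation and a supergradient norm bound | Jensen's inequality (Lemma 4) |
| Depletion | Shifted benchmark dual variable | One coordinate of $X-S$ (Lemma 4) |
| Consumption noise | Azuma–Hoeffding for each resource | Intercept of the regression (Lemma 1) |
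| Estimation error | Three bounds for each of two estimators | One bound (Lemma 1) |
| Confidence ellipsoid and dual guarantee | Cited | Proved |

We assume no lemma of Chen et al. and no theorem from the bandit or online learning literature. Their polynomial-time implementation is a separate result, which we neither use nor reprove.

### 1.3. Related Works

Three streams of literature bear on this paper. We know of no other proof of the theorem of Chen et al., but the tools in our proof are classical, and we credit them here.

**Primal-dual methods with a global objective.** The model, the policy and all its parameters, including the radius $C$, are due to Chen et al. (2024). The optimism argument in Step I of our proof is also theirs in substance. Their policy and proof build on Balseiro et al. (2025), who use consumption targets and conjugate duality for regularized online allocation. Agrawal and Devanur (2014, 2015) linearize concave objectives by Fenchel duality and control constraint violation by online learning over a dual-norm ball. Agrawal and Devanur (2016) handle depletion in linear bandits with a multiplier of the order of the optimal value divided by the budget. More recently, AmaniHamedani and Walton (2026) use Fenchel representations and smoothed penalties in an adversarial model with asymptotic constraints.

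**Virtual queues and exact penalties.** The closest precedent for our argument is the drift-plus-penalty method with auxiliary variables (Neely 2010, Supittayapornpong and Neely 2014). There, a virtual queue records the gap between actions and targets, and Jensen's inequality and Lipschitz continuity convert this gap into a loss of utility. Liu et al. (2021) and Cayci et al. (2021) apply drift arguments to constrained bandits. We use the gap as an exact penalty in the sense of Zangwill (1967). It covers the regularizer and the hard stopping rule together, and it cancels, so we never have to bound it.

**Estimation and exponential weights.** Our confidence bound uses the method of mixtures (de la Peña et al. 2004, Abbasi-Yadkori et al. 2011; see Flynn et al. 2023 for refinements). Lemma 2 is the elliptical potential argument (Dani et al. 2008), with the intercept treated separately. The dual update is the $\mathrm{EG}^\pm$ algorithm of Kivinen and Warmuth (1997), and Lemma 3 is the usual potential calculation for exponential weights (Cesa-Bianchi and Lugosi 2006).

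### 1.4. Notations

We write $[N]=\{1,\dots,N\}$ and let $e_j$ be the $j$-th standard basis vector. Inequalities between vectors are coordinatewise. For a positive definite matrix $\Lambda$, let $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. For a matrix $A$, let $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. The notation $\widetilde{\mathcal O}$ suppresses logarithmic factors.

### 1.5. Organization

Sections 2 and 3 recall the model and the policy. Section 4 states the estimation bounds, and Section 5 states the two inequalities for the gap. Section 6 presents the main theorem, and Section 7 concludes. All proofs appear in full in the E-Companion that follows the references.

## 2. Model Description and Assumptions

There are $N$ products, $M$ resources and $T$ periods. The initial inventory is $T\gamma$, where $\gamma\in\mathbb R^M$ has positive entries. Write $\underline\gamma=\min_j\gamma_j$ and $\bar\gamma=\max_j\gamma_j$. In period $t$, the retailer posts a price $p_t\in\mathcal P=[\underline p,\bar p]^N\subseteq\mathbb R_+^N$ and observes the demand
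$$
d_t=D(p_t)+\varepsilon_t,\qquad D(p)=\alpha+Bp,
$$
where $\alpha$ and $B$ are unknown. Serving this demand consumes the resources $Ad_t$, where $A\in\mathbb R_+^{M\times N}$. The expected revenue at price $p$ is $r(p)=\langle p,D(p)\rangle$.

We abbreviate
$$
n=N+1,\qquad a=\|A\|_\infty,\qquad \rho=\max\{\bar p,1\}.
$$
Let $x(p)=(p^\top,1)^\top\in\mathbb R^n$ and $x_t=x(p_t)$, so that $\|x(p)\|_2\le\rho\sqrt n$. If $\theta_i^\top$ is the $i$-th row of $[B\,|\,\alpha]$, then $D_i(p)=\langle\theta_i,x(p)\rangle$.

### 2.1. Balancing Regularizer

Balance is measured by a function $\phi$ of the average consumption. An example is the max-min regularizer $\phi(s)=\lambda\min_j s_j$ with $\lambda\ge0$.

**Assumption 1.** On $\{s:s\le\gamma\}$, the function $\phi$ is concave and $L$-Lipschitz with respect to $\|\cdot\|_\infty$. Moreover, $0\le\phi(s)\le\bar\phi$ whenever $0\le s\le\gamma$.

### 2.2. Demand Assumptions and Performance Measure

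Let $\mathcal F_{t-1}$ be generated by $p_1,d_1,\dots,p_{t-1},d_{t-1},p_t$.

**Assumption 2.**

1. $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$.
2. At every price, the demand lies in $[0,\bar d]^N$ almost surely, and hence so does its mean.
3. $B+B^\top$ is negative definite, and $\|\theta_i\|_2\le L_B$ for all $i$, where $L_B\ge1$.

In particular, $0\le r(p)\le\bar r:=N\bar p\bar d$. The benchmark $J_{\mathrm{opt}}$ is the optimal value of
$$
\mathbb E\Big[\sum_{t=1}^T r(p_t)+T\phi\Big(\frac1T\sum_{t=1}^TAd_t\Big)\Big]
$$
over pricing policies that know $(\alpha,B)$ and satisfy $\sum_tAd_t\le T\gamma$ almost surely. As in Chen et al., $p^*$ denotes an optimal solution of the fluid problem
$$
V:=\max\{r(p)+\phi(AD(p)):\ p\in\mathcal P,\ AD(p)\le\gamma\}.
$$
The assumptions give $0\le V\le\bar r+\bar\phi$.

**Proposition 1.** $J_{\mathrm{opt}}\le TV$.

The learning policy stops when a resource is depleted. Let $\tau\in\{0,\dots,T\}$ be the last period after which all inventories are still positive. Following Chen et al., we count no revenue or consumption after $\tau$. The policy's consumption, payoff and regret are therefore
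$$
X=\sum_{t\le\tau}Ad_t,\qquad J=\sum_{t\le\tau}r(p_t)+T\phi(X/T),\qquad \mathcal R(T)=J_{\mathrm{opt}}-\mathbb E[J].
$$
Note that $0\le X\le T\gamma$ and $J\ge0$.

## 3. The Primal-dual Algorithm with Demand Learning

We restate Algorithm 1 of Chen et al. with their $\mathrm{EG}^\pm$ solver. Its parameters are
$$
\kappa=\sqrt{8n(\bar d^2\ell+L_B^2)},\qquad\text{where }\ \ell=\ln\big(NT(1+\bar p^2T)\big),
$$
$$
C=L+\frac{\bar r+\bar\phi}{\underline\gamma},\qquad G=2\rho nL_Ba+\bar\gamma,
$$
$$
C_1=\ln(2M),\qquad C_2=\frac{C^2G^2}{2},\qquad \eta=\sqrt{\frac{C_1}{C_2T}}.
$$
Let $\mathcal U=\{\pm Ce_1,\dots,\pm Ce_M\}$ be the set of vertices of the dual space $\{\mu:\|\mu\|_1\le C\}$.

**Algorithm 1** (Chen et al. 2024). Set $Z_0=0\in\mathbb R^M$. For $t=1,\dots,T$, do the following.

1. *Least squares.* Compute
$$
\Lambda_t=nI+\sum_{k<t}x_kx_k^\top,\qquad \hat\theta_{t,i}=\Lambda_t^{-1}\sum_{k<t}d_{k,i}\,x_k\quad(i\in[N]).
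$$

2. *Demand estimate.* Let $\mathcal M_t$ be the set of matrices $[\tilde B\,|\,\tilde\alpha]$, with rows $\tilde\theta_i^\top$, such that $\tilde B+\tilde B^\top\preceq0$ and
$$
\|\tilde\theta_i-\hat\theta_{t,i}\|_{\Lambda_t}\le\kappa,\qquad \|\tilde\theta_i\|_2\le2L_B\qquad(i\in[N]).
$$
Choose a member of $\mathcal M_t$, with rows $\check\theta_{t,i}^\top$, and let $\check D_t$ be its demand function. If $\mathcal M_t$ is empty, use a default estimate. The choice of default plays no role below.

3. *Dual variable.* Let $q_t$ be the distribution on $\mathcal U$ with $q_t(u)\propto\exp(\eta\langle u,Z_{t-1}\rangle)$, and let $\mu_t$ be its mean.

4. *Primal variables.* With
$$
b_t(p)=2\sqrt n\,\kappa\,\|\Lambda_t^{-1/2}x(p)\|_\infty,\qquad K_t=N\bar p+a\|\mu_t\|_1,
$$
choose
$$
\begin{aligned}
p_t&\in\arg\max_{p\in\mathcal P}\big\{\langle p-A^\top\mu_t,\check D_t(p)\rangle+K_tb_t(p)\big\},\\
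s_t&\in\arg\max_{-\gamma\le s\le\gamma}\big\{\phi(s)+\langle\mu_t,s\rangle\big\}.
\end{aligned}\tag{1}
$$

5. *Sale and update.* Post $p_t$ and observe $d_t$. Stop if a resource is depleted. Otherwise set
$$
y_t=A\check D_t(p_t)-s_t,\qquad Z_t=Z_{t-1}+y_t.
$$

Only the notation differs from the original. The bonus $K_tb_t(p)$ is their $2\Delta_t^f(p)$, and $y_t$ is the negative of their estimated subgradient $\check g_t$. Their solver starts from $2M$ equal weights $\mu_j^\pm$, multiplies them by $\exp(\pm\eta Cy_{t,j})$, rescales them to total mass $C$, and outputs $\mu^+-\mu^-$. Unrolling this recursion gives step 3. In particular, $\mu_1=0$ and $\|\mu_t\|_1\le C$.

## 4. Demand Estimation

All statistical errors will be bounded by multiples of
$$
H:=4\sqrt n\,\kappa\rho\sqrt{NT\ln(n+\bar p^2T)}.
$$
The first lemma draws two conclusions from the event that the true parameter stays in the confidence ellipsoids.

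**Lemma 1.** With probability at least $1-1/T$, both of the following hold.

1. For every $t\le\tau$, the set $\mathcal M_t$ is nonempty, and $\|\check D_t(p)-D(p)\|_\infty\le b_t(p)$ for all $p\in\mathcal P$.
2. $\big\|\sum_{t\le\tau}\varepsilon_t\big\|_\infty\le H$.

The second lemma sums the confidence radii along the posted prices.

**Lemma 2.** On every sample path, $\sum_{t\le\tau}b_t(p_t)\le2H$.

## 5. The Dual Update and the Consumption Gap

Let $S=\sum_{t\le\tau}s_t$. The vector $X-S$ is the gap between consumption and targets, and $Z_\tau$ is the same gap computed from estimated demand. The dual update supplies a gain proportional to the norm of the estimated gap.

**Lemma 3.** If $\mathcal M_t$ is nonempty for all $t\le\tau$, then
$$
\sum_{t\le\tau}\langle\mu_t,y_t\rangle\ \ge\ C\|Z_\tau\|_\infty-2\sqrt{C_1C_2T}.
$$

The same multiple of the norm of the true gap covers both the periods lost to depletion and the difference between planned and achieved balance.

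**Lemma 4.** On every sample path,
$$
(T-\tau)V+\sum_{t\le\tau}\phi(s_t)-T\phi(X/T)\ \le\ C\|X-S\|_\infty+\frac{a\bar d}{\underline\gamma}V.
$$

## 6. Main Result

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies, with probability at least $1-1/T$,
$$
TV-J\le\frac{a\bar d}{\underline\gamma}V+2\sqrt{C_1C_2T}+5(N\bar p+aC)H.\tag{2}
$$
Consequently,
$$
\begin{aligned}
\mathcal R(T)\le{}&\Big(\frac{\|A\|_\infty\bar d}{\underline\gamma}+1\Big)\big[r(p^*)+\phi(AD(p^*))\big]+2\sqrt{C_1C_2T}\\
&+20\sqrt{N+1}\,\kappa\max\{\bar p,1\}\big(N\bar p+C\|A\|_\infty\big)\sqrt{NT\ln(N+1+\bar p^2T)}.
\end{aligned}\tag{3}
$$

**Remark 1.** Inequality (3) implies Theorem 1 of Chen et al. term by term. Their bound has unspecified universal constants in place of the additive $1$ and the factor $20$. It has $\max\{C\|A\|_\infty,1\}$ in place of $C\|A\|_\infty$. It also contains the additional term $\mathcal O(\|A\|_\infty\bar d\sqrt{T\log(MT)})$.

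**Remark 2.** Treat $\bar d,\bar p,\bar\phi,L,L_B,a,\underline\gamma$ and $\bar\gamma$ as constants. Then $V$, $C$ and $G$ are $\mathcal O(N)$, and $\kappa=\widetilde{\mathcal O}(\sqrt N)$. The three terms of (3) are $\mathcal O(N)$, $\widetilde{\mathcal O}(N^2\sqrt T)$ and $\widetilde{\mathcal O}(N^{5/2}\sqrt T)$, so $\mathcal R(T)=\widetilde{\mathcal O}(N^{5/2}\sqrt T)$.

The proof is in Section EC.5. It compares the choices in (1) with the fluid optimum and then combines Lemmas 3 and 4.

## 7. Conclusion

We have derived the regret bound of Chen et al. from one confidence event and one cancellation. The argument also explains their dual radius. A unit of gap costs at most $L$ in the regularizer and at most $(\bar r+\bar\phi)/\underline\gamma$ in lost selling time, and $C$ is the sum of these two rates. The cancellation does not rely on linear demand, so it may be useful for other demand models in which a fluid upper bound, bounded estimates, and analogues of Lemmas 1 and 2 are available.

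---

# E-Companion

## EC.1. Standard Tools

Besides the inequalities of Jensen, Markov, Hölder and Cauchy–Schwarz, we use three textbook facts. Here $\Lambda$ is a positive definite $n\times n$ matrix.

- **Hoeffding's lemma** (Hoeffding 1963). If $|W|\le c$ almost surely, then $\ln\mathbb E e^{\lambda W}\le\lambda\mathbb EW+\lambda^2c^2/2$ for all real $\lambda$.
- **Gaussian integral.** For every $\xi\in\mathbb R^n$,
$$
\int_{\mathbb R^n} e^{\langle v,\xi\rangle-\|v\|_\Lambda^2/2}\,dv=(2\pi)^{n/2}(\det\Lambda)^{-1/2}\,e^{\|\xi\|_{\Lambda^{-1}}^2/2}.
$$
- **Determinants.** We have $\det(\Lambda+xx^\top)=(1+\|x\|_{\Lambda^{-1}}^2)\det\Lambda$, and $\det\Lambda\le\prod_j\Lambda_{jj}$ (Hadamard's inequality).

## EC.2. Proof Omitted in Section 2

**Proof of Proposition 1.** For a policy admissible in the definition of $J_{\mathrm{opt}}$, let $p'=\mathbb E[\frac1T\sum_tp_t]\in\mathcal P$. Since $D$ is affine, $AD(p')=\mathbb E[\frac1T\sum_tAd_t]\le\gamma$. Both $r$ and $\phi$ are concave, so by Jensen's inequality the policy's value is at most $T[r(p')+\phi(AD(p'))]\le TV$. ∎

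## EC.3. Proofs Omitted in Section 4

If the algorithm stops before period $T$, extend $(p_t,d_t)$ to all $t\le T$ by repeating the last price with zero noise. Whether the algorithm stopped before period $t$ is determined by $\mathcal F_{t-1}$, so Assumption 2 still holds. This defines $\Lambda_t$ and $\hat\theta_{t,i}$ for all $t\le T+1$.

The last coordinate of every $x_t$ equals $1$, and the others are at most $\bar p$. With Hadamard's inequality, this gives, for $t\le T+1$,
$$
\|e_n\|_{\Lambda_t}^2=n+t-1,\qquad \frac{\det\Lambda_t}{\det\Lambda_1}\le\Big(1+\frac Tn\Big)\Big(1+\frac{\bar p^2T}{n}\Big)^N.\tag{EC.1}
$$

### EC.3.1. Proof of Lemma 1

The claim is vacuous for $T=1$, so let $T\ge2$.

*The confidence event.* Fix $i\in[N]$ and put
$$
\xi_t=\Lambda_t(\hat\theta_{t,i}-\theta_i)=-n\theta_i+\sum_{k<t}\varepsilon_{k,i}\,x_k,\qquad Y_t(v)=\exp\Big(\frac{\langle v,\xi_t\rangle}{\bar d}-\frac{\|v\|_{\Lambda_t}^2}{2}\Big).
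$$
Then
$$
Y_{t+1}(v)=Y_t(v)\exp\Big(\langle v,x_t\rangle\frac{\varepsilon_{t,i}}{\bar d}-\frac{\langle v,x_t\rangle^2}{2}\Big).
$$
Since $|\varepsilon_{t,i}|\le\bar d$, Hoeffding's lemma, applied conditionally on $\mathcal F_{t-1}$, gives $\mathbb EY_{t+1}(v)\le\mathbb EY_t(v)$. As $Y_1$ is deterministic, integrating over $v$ yields $\mathbb E\int Y_t\le\int Y_1$.

By Markov's inequality, for each fixed $t$ we have $\int Y_t\le NT^2\int Y_1$ except with probability at most $1/(NT^2)$. Evaluating the two Gaussian integrals and taking logarithms, this inequality becomes
$$
\|\xi_t\|_{\Lambda_t^{-1}}^2\le n\|\theta_i\|_2^2+\bar d^2\ln\frac{\det\Lambda_t}{\det\Lambda_1}+2\bar d^2\ln(NT^2).
$$
By (EC.1) and $1+T/n\le T$, the right-hand side is at most $nL_B^2+(N+4)\bar d^2\ell\le\kappa^2$. For $t=1$ the inequality always holds. A union bound over $i\in[N]$ and $2\le t\le T+1$ shows that, with probability at least $1-1/T$,
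$$
\|\hat\theta_{t,i}-\theta_i\|_{\Lambda_t}=\|\xi_t\|_{\Lambda_t^{-1}}\le\kappa\qquad\text{for all }i\in[N]\text{ and }t\le T+1.\tag{EC.2}
$$
We derive both parts of the lemma from (EC.2).

*Part 1.* The true parameter belongs to $\mathcal M_t$, so this set is nonempty and $\|\check\theta_{t,i}-\theta_i\|_{\Lambda_t}\le2\kappa$. By Cauchy–Schwarz,
$$
|\langle\check\theta_{t,i}-\theta_i,x(p)\rangle|\le2\kappa\|\Lambda_t^{-1/2}x(p)\|_2\le b_t(p).
$$

*Part 2.* The last coordinate of $\xi_{\tau+1}$ is $-n\alpha_i+\sum_{t\le\tau}\varepsilon_{t,i}$. By Cauchy–Schwarz, (EC.1) and (EC.2),
$$
\Big|\sum_{t\le\tau}\varepsilon_{t,i}\Big|\le nL_B+\|e_n\|_{\Lambda_{\tau+1}}\|\xi_{\tau+1}\|_{\Lambda_{\tau+1}^{-1}}\le nL_B+\kappa\sqrt{n+T}.
$$
Since $\sqrt nL_B\le\kappa$ and $n+T\le nT$, this is at most $2\kappa\sqrt{nT}\le H$. ∎

### EC.3.2. Proof of Lemma 2

Let $w_t=\|x_t\|_{\Lambda_t^{-1}}^2$ and $h_t=1/(n+t-1)$. The term $h_t$ is the contribution of the intercept, and separating it gives the stated logarithm even when $\bar p$ is small.

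Since $\langle e_n,x_t\rangle=1$, Cauchy–Schwarz and (EC.1) give $h_t\le w_t$. Also $w_t\le\|x_t\|_2^2/n\le\rho^2$. The derivative of $\ln(1+w)$ is at least $1/(2\rho^2)$ on $[0,\rho^2]$, so
$$
\sum_{t=1}^T(w_t-h_t)\le2\rho^2\ln\prod_{t=1}^T\frac{1+w_t}{1+h_t}\le2\rho^2N\ln\Big(1+\frac{\bar p^2T}{n}\Big).
$$
The last step uses (EC.1) and the telescoping products $\prod_t(1+w_t)=\det\Lambda_{T+1}/\det\Lambda_1$ and $\prod_t(1+h_t)=1+T/n$.

Now $\sqrt{w_t}\le t^{-1/2}+\sqrt{w_t-h_t}$, so Cauchy–Schwarz gives
$$
\sum_{t=1}^T\sqrt{w_t}\le2\sqrt T+\rho\sqrt{2NT\ln(1+\bar p^2T/n)}\le4\rho\sqrt{NT\ln(n+\bar p^2T)},
$$
where we used $n\ge2$ and $2/\sqrt{\ln2}+\sqrt2<4$. The lemma follows because $b_t(p_t)\le2\sqrt n\,\kappa\sqrt{w_t}$. ∎

## EC.4. Proofs Omitted in Section 5

### EC.4.1. Proof of Lemma 3

For $t\le\tau$, we have $\|\check\theta_{t,i}\|_2\le2L_B$, so $\|y_t\|_\infty\le2aL_B\rho\sqrt n+\bar\gamma\le G$. Hence $|\langle u,y_t\rangle|\le CG$ for all $u\in\mathcal U$. Define
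$$
\Psi(z)=\frac1\eta\ln\sum_{u\in\mathcal U}e^{\eta\langle u,z\rangle}.
$$
Since $q_t$ has mean $\mu_t$, Hoeffding's lemma gives
$$
\Psi(Z_t)-\Psi(Z_{t-1})=\frac1\eta\ln\sum_{u\in\mathcal U}q_t(u)e^{\eta\langle u,y_t\rangle}\le\langle\mu_t,y_t\rangle+\eta C_2.
$$
Sum over $t\le\tau$, and use $\Psi(Z_\tau)\ge C\|Z_\tau\|_\infty$, $\Psi(0)=C_1/\eta$ and $C_1/\eta+\eta C_2T=2\sqrt{C_1C_2T}$. ∎

### EC.4.2. Proof of Lemma 4

The vector $S/T$ is the average of $s_1,\dots,s_\tau$ and $T-\tau$ zero vectors. Both $S/T$ and $X/T$ are at most $\gamma$. Concavity, $\phi(0)\ge0$ and Lipschitz continuity give
$$
\sum_{t\le\tau}\phi(s_t)\le T\phi(S/T)\le T\phi(X/T)+L\|X-S\|_\infty.\tag{EC.3}
$$
If $\tau<T$, some resource $j$ is depleted in period $\tau+1$. Then $X_j+a\bar d\ge T\gamma_j$, while $S_j\le\tau\gamma_j$. Subtracting, we obtain
$$
(T-\tau)\underline\gamma\le\|X-S\|_\infty+a\bar d,\tag{EC.4}
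$$
which also holds when $\tau=T$. Multiply (EC.4) by $V/\underline\gamma\ge0$, add (EC.3), and use $L+V/\underline\gamma\le C$. ∎

## EC.5. Proof of Theorem 1

We work on the event of Lemma 1.

### Step I: Comparing Each Period with the Fluid Optimum

Fix $t\le\tau$. Since $\|p^*-A^\top\mu_t\|_1\le K_t$, Lemma 1 and the choice of $p_t$ in (1) give
$$
\begin{aligned}
r(p^*)-\langle\mu_t,AD(p^*)\rangle
&\le\langle p^*-A^\top\mu_t,\check D_t(p^*)\rangle+K_tb_t(p^*)\\
&\le\langle p_t-A^\top\mu_t,\check D_t(p_t)\rangle+K_tb_t(p_t)\\
&\le r(p_t)-\langle\mu_t,A\check D_t(p_t)\rangle+(2N\bar p+aC)\,b_t(p_t).
\end{aligned}
$$
The last line uses $\|p_t\|_1\le N\bar p$ and $K_t\le N\bar p+aC$. Since $0\le AD(p^*)\le\gamma$, the choice of $s_t$ gives
$$
\phi(AD(p^*))+\langle\mu_t,AD(p^*)\rangle\le\phi(s_t)+\langle\mu_t,s_t\rangle.
$$
Adding these two inequalities yields
$$
V+\langle\mu_t,y_t\rangle\le r(p_t)+\phi(s_t)+(2N\bar p+aC)\,b_t(p_t).
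$$
Sum over $t\le\tau$ and apply Lemmas 2 and 3:
$$
\tau V+C\|Z_\tau\|_\infty\le\sum_{t\le\tau}r(p_t)+\sum_{t\le\tau}\phi(s_t)+2\sqrt{C_1C_2T}+(4N\bar p+2aC)H.\tag{EC.5}
$$

### Step II: Cancelling the Gap

By definition,
$$
X-S=Z_\tau+A\sum_{t\le\tau}\big(D(p_t)-\check D_t(p_t)\big)+A\sum_{t\le\tau}\varepsilon_t.
$$
Lemmas 1 and 2 give $\|X-S\|_\infty\le\|Z_\tau\|_\infty+3aH$, so Lemma 4 implies
$$
(T-\tau)V+\sum_{t\le\tau}\phi(s_t)\le T\phi(X/T)+C\|Z_\tau\|_\infty+3aCH+\frac{a\bar d}{\underline\gamma}V.\tag{EC.6}
$$
When we add (EC.5) and (EC.6), both $C\|Z_\tau\|_\infty$ and $\sum_{t\le\tau}\phi(s_t)$ cancel. What remains is
$$
TV\le J+\frac{a\bar d}{\underline\gamma}V+2\sqrt{C_1C_2T}+(4N\bar p+5aC)H,
$$
which proves (2).

Finally, $TV-J\le TV$ on every sample path, so the complement of the event of Lemma 1 contributes at most $V$ to $\mathbb E[TV-J]$. Proposition 1 gives $\mathcal R(T)\le\mathbb E[TV-J]$, and substituting the value of $H$ proves (3). ∎
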